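# The Cost of Keeping a Margin around Barron Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that labelled data stay at distance $\mu$ from a decision boundary of Barron class. We ask how many samples are needed before a learned boundary stays at a smaller distance $\rho$ from new data. The boundary is the graph of a function with Barron constant $C$ on the unit ball of $\ell_p^d$, where $2\le p\le\infty$. Distances are measured in $\ell_p$, and $0<\rho<\mu\le 1/16$ are fixed. All rates below are worst-case over distributions and hold up to logarithmic factors.

For $C$ between a constant and $e^{cd}$, the worst boundary that has margin $\mu$ on $n$ samples loses margin $\rho$ on a fraction $\min\{1,C^2\min\{d,C^p\}/n\}$ of the data. Another rule, with outputs in the same class, achieves $C^2/n$.

The same method determines the adversarial Rademacher complexity of ReLU networks of any fixed depth $L\ge2$ and unrestricted width, with first-layer biases, for fixed $\rho$ and large $n\le e^{cd}$. It is $\min\{\sqrt{d/n},n^{-1/4}\}$ for Frobenius-bounded weights and Euclidean perturbations. It is $\min\{\sqrt{d/n},1\}$ for $\ell_1$-bounded rows and $\ell_\infty$ perturbations. The lower bounds come from a shallow network that verifies a probabilistically checkable proof written in the perturbation.

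## 1 Introduction

### 1.1 Motivation

#### 1.1.1 Learning the Labels and Learning the Margin

Fourmann's thesis [12] studies noiseless classification when the boundary is locally the graph of a Barron function and no data fall within distance $\mu$ of it. The thesis builds a network whose errors are confined to a thin tube around the boundary. It deduces that empirical risk minimization (ERM) has risk of order $\log(n)/n$, with a constant polynomial in the dimension.

When the tube is thin enough, the constructed network has a property that this risk bound does not record. Its own decision boundary stays away from the data, so no small perturbation of a data point changes the prediction. One would like the *learned* classifier to inherit this property.

The natural procedure is that of the support vector machine: choose a boundary in the class that keeps distance $\mu$ from every sample point. This is ERM for the adversarial loss. The question is whether the margin then generalizes as quickly as the labels do.

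#### 1.1.2 Barron Functions and the Dimension

Under a fixed margin, about $C^2$ samples suffice to learn the labels, and the dimension enters at most logarithmically. For a linear function $\langle w,x\rangle$, a perturbation of size $\rho$ only shifts the value by $\rho$ times the dual norm of $w$, so keeping the margin costs nothing more.

Barron functions are averages of functions of one linear form, and averaging does not increase Rademacher complexity. One might therefore expect the same conclusion for them. However, the maximum over perturbations does not commute with averaging, and we show that the conclusion fails.

#### 1.1.3 The Perturbation as a Proof

A network of small norm can average many tests, each of which reads a few coordinates. This is what the verifier of a probabilistically checkable proof (PCP) does. Maximizing over perturbations supplies the prover. A single network can then store a large table whose entries are invisible at the data points but can be read by maximizing over their neighbourhoods.

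### 1.2 Related Work

The Barron class goes back to [3] and was used for decision boundaries in [8]. Rates under margin conditions appear in [12, 13, 14]. These works concern the ordinary risk, as do the norm-based bounds for networks in [4, 15].

Adversarial Rademacher complexity was studied by Khim and Loh [17] and by Yin, Ramchandran and Bartlett [30], whose upper bounds for networks concern surrogate losses. Awasthi, Frank and Mohri [2] treat the true loss for one hidden layer, with bounds that involve the size of the network or a further combinatorial parameter. Mustafa, Lei and Kloft [23] discretize the perturbation ball at the price of a factor $\sqrt d$, a step that we also use. Xiao, Sun, Long and Su [29] obtain the rate $n^{-1/2}$ in terms of other norms of the weight matrices, which the norms used here do not control. The lower bounds we know in this line come from linear functions or single neurons. When the weights are bounded in the norm dual to that of the perturbation, they give only $n^{-1/2}$.

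Separations between robust and ordinary learning are known for Gaussian models [26] and for specially built VC classes [21]. General upper bounds such as [20] use the VC dimension, which is infinite for the Barron class. Allowing a smaller radius at test time is the tolerant model of [1]. The gap we find between ERM and an online rule has an analogue in stochastic convex optimization [11].

Our tools have the following sources. Turning a mistake bound into a robust learner is the approach of [22]. Encoding Boolean constraints in a ReLU network is standard in hardness proofs for verification [16]. PCPs of proximity are due to [5, 10], and those of nearly linear length to [6, 9]. We are not aware of an earlier use of them in lower bounds for Rademacher complexity.

### 1.3 Our Contribution

Fix $2\le p\le\infty$ and $0<\rho<\mu\le1/16$, and ignore logarithmic factors. Our main result, Theorem 4.3, says that the worst-case sample complexity of keeping margin $\rho$ by ERM is

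$$V=C^2\min\{d,C^p\},$$

provided that $C_0\le C\le e^{cd}$. It holds for the Barron class and for shallow ReLU networks of path norm at most $C$. By Theorem 2.7, a different rule needs only $C^2$ samples. Two cases stand out.

- On the cube, with $C$ a large constant, ERM may need nearly $d$ samples, while a power of $\log d$ suffices.
- On the Euclidean ball, with $d\ge C^2$, ERM may need $C^4$ samples, while $C^2$ suffice.

Corollary 4.4 shows that, in the same range, $V$ samples are necessary for *every* learner that must predict whether a point is near the set or far from it. Theorem 4.6 gives the matching bounds on adversarial Rademacher complexity stated in the abstract.

### 1.4 Outline

Section 2 sets up the problem and gives the rule with rate $C^2/n$. Section 3 builds the network behind all the lower bounds. Section 4 proves the matching upper bounds and the main theorems. The appendices contain a chaining estimate and the bounds on the weights.

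### 1.5 Discussion

The lower bound in Theorem 4.3 concerns the worst empirical risk minimizer. It limits every guarantee based only on the norm and the margin on the sample. It does not show that gradient descent, or the solution of least norm, behaves badly. We also make no claim about the running time of the rule in Theorem 2.7.

We treat a single horizon function, and we measure the margin in the norm whose unit ball is the domain. The dependence on $\rho$ and $\mu$ is not optimized.

### 1.6 Notations

- Throughout, $2\le p\le\infty$ and $1/p+1/q=1$. The set $X$ is the closed unit ball of $\ell_p^d$. For $p=\infty$ we read $\min\{d,C^p\}$ as $d$, $1/(p+2)$ as $0$, and $p/(p+2)$ as $1$.
- The ReLU function is $\sigma$, the cardinality of $A$ is $\#A$, and $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs.
- The letters $c,K$ denote positive constants that may change from line to line. Unless called absolute, they may depend on $p,\rho,\mu$ and on the depth $L$.
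- We write $A\lesssim B$ if $A\le K\log^K(2Cn)\,B$. For $p=\infty$, the logarithm is replaced by $\log(2Cdn)$.
- For $x\in\frac12X$ and $0\le r\le\frac12$ we put
$$S_rf(x)=\max_{\|z\|_p\le r}f(x+z),\qquad f^{[r]}(x)=\max_{\|(z,\tau)\|_p\le r}\big(f(x+z)+\tau\big).$$
Thus $t\le f^{[r]}(x)$ means that $(x,t)$ lies within distance $r$ of the region under the graph of $f$.

## 2 General Framework for Keeping a Margin

We use three classes of functions on $X$.

**Definition 2.1.** Let $C>0$.

- The *Barron class* $\mathcal B_C$ consists of the real functions
$$f(x)=c_0+\int(e^{i\langle\xi,x\rangle}-1)F(\xi)\,d\xi,\qquad |c_0|\le C,\quad\int\|\xi\|_q|F(\xi)|\,d\xi\le C.$$
This is the class of [12, Definition 2.1] on $X$, with base point $0$.
- The class $\mathcal N_C$ consists of the networks $\sum_ia_i\sigma(\langle w_i,x\rangle+\beta_i)$, of any finite width, whose *path norm* $\sum_i|a_i|(\|w_i\|_q+|\beta_i|)$ is at most $C$.
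- The class $\mathcal L_C$ is the uniform closure of the finite sums $c_0+\sum_ia_i\phi_i(\langle w_i,x\rangle)$ with $|c_0|\le C$, $\sum_i|a_i|\le C$ and $\|w_i\|_q\le1$. Each $\phi_i$ is a *profile*, that is, a $1$-Lipschitz function vanishing at $0$.

All three classes are symmetric and convex, and their members are $C$-Lipschitz. Both $\mathcal B_C$ and $\mathcal N_C$ lie in $\mathcal L_C$. For $\mathcal B_C$, use $w=\xi/\|\xi\|_q$ and the profile $s\mapsto\operatorname{Re}[(e^{i\|\xi\|_qs}-1)e^{i\arg F(\xi)}]/\|\xi\|_q$.

From now on, $\mathcal F_C$ stands for either $\mathcal B_C$ or $\mathcal N_C$. Both are analytic subsets of $C(X)$, so the suprema below are universally measurable.

**Definition 2.2.** A function $b$ *has margin $r$* at the example $(x,t,y)\in\frac12X\times\mathbb R\times\{\pm1\}$ if

$$y\big(t+\tau-b(x+z)\big)>0\quad\text{whenever }\|(z,\tau)\|_p\le r.$$

Equivalently, $yt>(yb)^{[r]}(x)$. A distribution $\mathcal D$ of examples satisfies the *$\mu$-margin condition* if some $b\in\mathcal F_C$ has margin $\mu$ almost surely. The *robust risk* $\mathcal R_\rho(f)$ is the $\mathcal D$-probability that $f$ does not have margin $\rho$. The ordinary risk is $\mathcal R_0(f)$.

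For $p=2$ this is the Euclidean margin condition of [12, Theorem 4.3], applied to the graph of $b$.

**Definition 2.3.** [25] A *tree* of depth $T$ is a sequence of maps $x_j=x_j(\varepsilon_1,\dots,\varepsilon_{j-1})$, $1\le j\le T$. The *sequential complexity* of a class $\mathcal F$ is

$$R_T(\mathcal F)=\sup_{X\text{-valued trees}}\ \mathbb E\sup_{f\in\mathcal F}\sum_{j=1}^T\varepsilon_jf(x_j).$$

**Proposition 2.4.** *Put $\kappa=p$ if $p<\infty$ and $\kappa=2+\log(2d)$ if $p=\infty$. In every dimension up to $2d$,*

$$R_T(\mathcal L_C)\le KC\sqrt{\kappa T}\log^{3/2}(2T).$$

*Hence, for $0<\gamma\le C$, we have $R_T(\mathcal L_C)<\gamma T/6$ at $T=T(C/\gamma)$, where $T(u)=\lceil K\kappa u^2\log^3(2\kappa u)\rceil$.*

The proof is in Appendix A. Such a bound yields a perceptron for the class. The argument is a version of Pisier's renorming [24], brought to online learning in [28].

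**Lemma 2.5.** *Let $\mathcal F$ be a symmetric convex class of uniformly bounded functions on $X$ with a common Lipschitz constant. Suppose that $R_T(\mathcal F)<\gamma T/6$. Then one can assign a function $f_\nu\in\mathcal F$ to every finitely supported signed measure $\nu$ so that the following holds. There are no $f\in\mathcal F$ and $e_j=\pm\delta_{x_j}$ satisfying*

$$e_j\big(f-f_{e_1+\dots+e_{j-1}}\big)\ge\gamma\quad\text{for all }j=1,\dots,T.$$

*Proof.* Write $R=R_T(\mathcal F)$ and $\|\nu\|=\sup_{f\in\mathcal F}\nu(f)$. Define

$$U_0(\nu)=\|\nu\|,\qquad U_{j+1}(\nu)=\sup_{x\in X}\tfrac12\big[U_j(\nu+\delta_x)+U_j(\nu-\delta_x)\big].$$

These functions are convex, $1$-Lipschitz for $\|\cdot\|$, and increasing in $j$. Unrolling the recursion gives $U_T(\nu)\le\|\nu\|+R$. Let $U=\frac1T\sum_{j=0}^{T-1}U_j$. For $e=\pm\delta_x$,

$$U(\nu+e)+U(\nu-e)\le2U(\nu)+\tfrac2T\big(U_T(\nu)-U_0(\nu)\big)\le2U(\nu)+2R/T.$$

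By the Hahn–Banach theorem, $U$ has a subgradient at $\nu$, and it is dominated by $\|\cdot\|$. By separation in $\mathbb R^X$, it is integration against a function $g_\nu$ in the pointwise closure of $\mathcal F$. By equicontinuity this is also the uniform closure. Choose $f_\nu\in\mathcal F$ uniformly within $\gamma/2$ of $g_\nu$.

Since $U(\nu-e)\ge U(\nu)-e(g_\nu)$, we obtain

$$U(\nu+e)\le U(\nu)+e(f_\nu)+\gamma/2+2R/T.$$

Sum this along $e_1,\dots,e_T$, and use $U(0)\le R$ and $U(\nu)\ge\nu(f)$. The result is

$$\sum_{j=1}^Te_j\big(f-f_{e_1+\dots+e_{j-1}}\big)\le3R+\gamma T/2<\gamma T.\qquad\square$$

**Corollary 2.6.** *Under the same hypotheses, let $Y\subset X$ be finite. There are at most $(2\#Y+1)^T$ members of $\mathcal F$ such that every $f\in\mathcal F$ is within $\gamma$ of one of them on $Y$.*

*Proof.* Start from $\nu=0$. While $|f-f_\nu|\ge\gamma$ at some $x\in Y$, add $\pm\delta_x$ to $\nu$, with the sign of $(f-f_\nu)(x)$. This stops after fewer than $T$ steps. $\square$

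The perceptron also gives a rule that keeps the margin.

**Theorem 2.7.** *Let $0<\rho<\mu\le1/16$ and $C\ge2$. There is a learning rule $\mathfrak A$ with values in $\mathcal F_C$ such that, for every $\mathcal D$ satisfying the $\mu$-margin condition,*

$$\mathbb E_{S\sim\mathcal D^n}\,\mathcal R_\rho(\mathfrak A(S))\lesssim C^2/n.$$

*Proof.* Put $\gamma=(\mu-\rho)/3$ and $T=T(C/\gamma)$, and apply Lemma 2.5 to $\mathcal F_C$. Fix an ordered finite $\gamma/C$-net of $X$. Start from $\nu=0$.

While $f_\nu$ lacks margin $\rho$ somewhere in the sample, take the first such example $(x,t,y)$. There is a pair $(z,\tau)$ of norm at most $\rho$ with $yf_\nu(x+z)+\tau\ge yt$. Let $x'$ be the first point of the net within $\gamma/C$ of some such $x+z$, and replace $\nu$ by $\nu-y\delta_{x'}$.

Let $b$ be the true boundary. The pair $(z,\tau+3\gamma)$ has norm at most $\mu$, so $yb(x+z)+\tau+3\gamma<yt$. Therefore $-y(b-f_\nu)$ exceeds $3\gamma$ at $x+z$, and exceeds $\gamma$ at $x'$. By Lemma 2.5, there are fewer than $T$ updates. We output the final $f_\nu$.

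The output has margin $\rho$ on the whole sample and is determined by an ordered list of fewer than $T$ examples. For a fixed list of indices, the other examples are independent of the function built from it. The compression argument of [19] thus gives

$$\mathbb P\big(\mathcal R_\rho(\mathfrak A(S))>\epsilon\big)\le(n+1)^Te^{-\epsilon(n-T)}.$$

Integrating in $\epsilon$ proves the claim for $n\ge2T$. For smaller $n$ it is trivial. $\square$

## 3 Verification of a Proof by a Neural Network

We need two published results. The first provides codes that are cheap to encode.

**Proposition 3.1.** [27] *There are absolute constants $K,\delta_0>0$ such that, for every $k$, there is a map $E:\{\pm1\}^k\to\{\pm1\}^m$ with $k\le m\le Kk$ and the following properties. It is computed by a Boolean circuit of size at most $Kk$, and distinct values of $E$ differ in at least $\delta_0m$ positions.*

By prepending the message, we may assume that $E(\omega)$ begins with $\omega$. The second result provides PCPs of proximity of nearly linear length.

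**Proposition 3.2.** [9, building on 6] *For every $\delta>0$ there are constants $K,q_0,\eta_0>0$ with the following property. Consider a Boolean circuit of size $S$, inputs included. There is a finite list of tests, each reading at most $q_0$ bits of the input and of an auxiliary string $\pi\in\{\pm1\}^{m'}$, where $m'\le KS\log^K(2S)$, such that:*

- *if the circuit accepts the input, then some $\pi$ makes all tests pass;*
- *if the input differs from every accepted input in at least a fraction $\delta$ of its positions, then for every $\pi$ at least a fraction $\eta_0$ of the tests fail.*

The next theorem stores a table with $N$ rows and $k$ columns. The rows cost about $\sqrt N$ in norm and the columns about $k^{1/p}$. These costs add, because one verifier serves all the rows.

**Theorem 3.3.** *There are absolute constants $a,K$ such that the following holds. Let $0<\rho\le1/16$ and $N\ge2$, let $k\ge2$ be a power of two, and put*

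$$\bar k=k\log^a(2k),\qquad A=\frac K\rho\Big(\sqrt N\log^2N+\bar k^{1/p}\Big).$$

*Suppose that $d\ge K(\log N+\bar k)$. Then there is a set $P\subset\frac12X$ of $Nk$ points such that, for every $Q\subset P$, some $f_Q\in\mathcal N_A$ satisfies*

$$S_\rho f_Q\ge1\ \text{ on }Q,\qquad S_{1/16}f_Q\le-1\ \text{ on }P\setminus Q,\qquad f_Q\le-1\ \text{ on }P.\tag{1}$$

*Moreover, $f_Q$ is uniformly within $1/2$ of a member of $\mathcal B_{KA\log(2A)}$.*

*Proof.* We choose the points, build one network for the table and one for the verifier, and then force the perturbation to behave like a string of bits.

**Step 1: the statement to be verified.** Let $H_1,\dots,H_k\in\{\pm1\}^k$ be the rows of the Walsh–Hadamard matrix. Any two of them differ in $k/2$ positions. Call $(u,v)\in\{\pm1\}^{k+m}$ *accepted* if

$$u=H_j\quad\text{and}\quad v=E(\omega)\quad\text{for some }j,\omega\text{ with }\omega_j=1.$$

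A circuit of size $O(k\log k)$ decides this. It reads $j$ from $\log_2k$ positions of $u$, reads $\omega$ from the start of $v$, encodes both again, compares, and selects $\omega_j$.

Fix an absolute $\delta>0$ with $\delta(k+m)\le\min\{\delta_0m/2,\,7k/16\}$, and apply Proposition 3.2. For a suitable absolute $a$ we may take $m\le m'\le K\bar k$. For a Boolean string $\zeta=(u,v,\pi)$, let $\operatorname{rej}(\zeta)$ be the fraction of tests that fail.

**Step 2: the points.** Put $s=\lceil8\log N\rceil$. A Hamming ball of radius $s/4$ covers at most a fraction $e^{-s/8}$ of $\{\pm1\}^s$. A greedy choice therefore gives a set $\mathcal A\subset\{\pm1\}^s$ of $N$ *addresses* at mutual Hamming distance at least $s/4$.

Write the first $s+k+m+m'$ coordinates of a point of $\mathbb R^d$ as $(\theta_1\alpha,\theta_2u,\theta_3v,\theta_4\pi)$, where $\alpha,u,v,\pi$ are now real vectors and

$$\theta_1=\tfrac14s^{-1/p},\qquad\theta_2=\tfrac14k^{-1/p},\qquad\theta_3=\tfrac\rho2m^{-1/p},\qquad\theta_4=\tfrac\rho2(m')^{-1/p}.$$

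Our functions ignore the remaining coordinates. Let $P$ consist of the points

$$x_{\alpha,j}=(\theta_1\alpha,\theta_2H_j,0,\dots,0),\qquad\alpha\in\mathcal A,\quad1\le j\le k.$$

They lie in $\frac12X$. Given $Q\subset P$, define $\omega^\alpha\in\{\pm1\}^k$ by setting $\omega^\alpha_j=1$ exactly when $x_{\alpha,j}\in Q$.

**Step 3: the table.** Define $W:\{\pm1\}^s\to\mathbb R^m$ by $W(\alpha)=E(\omega^\alpha)$ for $\alpha\in\mathcal A$, and $W(\alpha)=0$ otherwise. Expand

$$W(\alpha)=\sum_{J\subset\{1,\dots,s\}}\widehat W_J\prod_{i\in J}\alpha_i.$$

Parseval's identity gives $\sum_J\|\widehat W_J\|_2^2=Nm2^{-s}$, so $\sum_J\|\widehat W_J\|_2\le\sqrt{Nm}$.

The linear form $\lambda_J=\frac1m\langle\widehat W_J,v\rangle$ on $\ell_p^d$ has norm

$$c_J=\frac{\|\widehat W_J\|_q}{m\theta_3}\le\frac{2\|\widehat W_J\|_2}{\rho\sqrt m},$$

because $q\le2$. Hence $\sum_Jc_J\le\Lambda:=2\sqrt N/\rho$.

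Let $\psi(t)=t+2\sum_{l=1}^s(-1)^l\sigma(t-2l+1)$. This triangle wave is $1$-Lipschitz, and $\psi(2l+t)=(-1)^lt$ for $|t|\le1$ and $l=0,\dots,s$. Put

$$g_1=\sum_{J:\,c_J>0}c_J\,\psi\Big(\sum_{i\in J}(1-\alpha_i)+\frac{\lambda_J}{c_J}\Big).$$

The function $g_1$ is $\Lambda$-Lipschitz in each $\alpha_i$. If $\|\theta_3v\|_p\le1$, then $|\lambda_J|\le c_J$ for every $J$, and so

$$g_1=\tfrac1m\langle W(\alpha),v\rangle\qquad\text{for all }\alpha\in\{\pm1\}^s.\tag{2}$$

**Step 4: the verifier.** Suppose that a test reads the positions in a set $J$ and fails on the pattern $e\in\{\pm1\}^J$. On Boolean strings, the neuron $\sigma(\sum_{i\in J}e_i\zeta_i-\#J+1)$ is the indicator of this pattern. Sum these neurons over the failing patterns, and average over the tests. This gives a shallow network $g_2\ge0$ that equals $\operatorname{rej}$ on Boolean strings. There are numbers $I_i\ge0$ such that

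$$|g_2(\zeta)-g_2(\zeta')|\le\sum_iI_i|\zeta_i-\zeta_i'|,\qquad\sum_iI_i\le q_02^{q_0}.$$

**Step 5: forcing Boolean values.** Put $I_i'=I_i+1/m$ at the positions of $v$, and $I_i'=I_i$ elsewhere. Let $\Delta(t)=\big||t|-1\big|$, the distance from $t$ to $\{\pm1\}$. Define

$$G=g_1-g_2-\Lambda\sum_{i=1}^s\Delta(\alpha_i)-\sum_iI_i'\,\Delta(\zeta_i).$$

Denote coordinatewise signs by a bar, with $\bar0=1$. At every point of $X$,

$$G\le\tfrac1m\langle W(\bar\alpha),\bar v\rangle-\operatorname{rej}(\bar\zeta).\tag{3}$$

Indeed, first replace $\alpha$ by $\bar\alpha$. The first penalty covers the change in $g_1$, and afterwards (2) applies. Then replace $\zeta$ by $\bar\zeta$. The entries of $W$ are bounded by $1$, so the second penalty covers the change in $\frac1m\langle W(\bar\alpha),v\rangle-g_2$.

**Step 6: reading the table.** Suppose first that $x_{\alpha,j}\in Q$. Then $(H_j,W(\alpha))$ is accepted, so some $\pi$ makes all tests pass. The perturbation $z=(0,0,\theta_3W(\alpha),\theta_4\pi)$ has norm at most $\rho$, and $G(x_{\alpha,j}+z)=1$.

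Now suppose that $x_{\alpha,j}\notin Q$ and $\|z\|_p\le1/16$. Let $(\bar\alpha,\bar u,\bar v,\bar\pi)$ be the signs at $x_{\alpha,j}+z$. Changing a sign in the first or second block requires a displacement of at least $\theta_1$ or $\theta_2$, respectively. So at most a fraction $4^{-p}\le1/16$ of the signs change in each of these blocks. There are three cases.

i) If $\bar\alpha\ne\alpha$, then $\bar\alpha\notin\mathcal A$. By (3), $G\le0$.

ii) If $\bar\alpha=\alpha$ and $\bar v$ differs from $W(\alpha)$ in at least $\delta_0m/2$ positions, then (3) gives $G\le1-\delta_0$.

iii) Otherwise, consider any accepted pair $(H_{j'},E(\omega))$. If $\omega\ne\omega^\alpha$, then $\bar v$ differs from $E(\omega)$ in at least $\delta_0m/2$ positions. If $\omega=\omega^\alpha$, then $j'\ne j$, so $\bar u$ differs from $H_{j'}$ in at least $7k/16$ positions. Proposition 3.2 and (3) give $G\le1-\eta_0$.

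In all cases $G(x_{\alpha,j}+z)\le1-\eta_1$, where $\eta_1=\min\{1,\delta_0,\eta_0\}$. Finally, $v=0$ on $P$, so $G\le0$ there by (2). Thus

$$f_Q=1+\frac2{\eta_1}(G-1)$$

satisfies (1). Its path norm and its approximation by a Barron function are checked in Appendix B. $\square$

## 4 Related Estimation Bounds

We now show that the construction is optimal. For $p<\infty$ the reason is that, at accuracy $\gamma$, the perturbation effectively has only about $(C/\gamma)^p$ dimensions. We use the following embedding theorem.

**Proposition 4.1.** [7] *Let $1<q\le2$ and $0<\eta\le1$. Every subspace of $\ell_q^d$ of dimension at most $M$ admits a linear map $\iota$ into $\ell_q^D$, with $D\le K(q,\eta)M\log^3(2M)$, such that*

$$\|w\|_q\le\|\iota w\|_q\le(1+\eta)\|w\|_q.$$

For $q=2$ one can of course take $\eta=0$ and $D=M$.

**Proposition 4.2.** *Let $0<\gamma\le C$ and $0<\eta\le1$. If $p\in\{2,\infty\}$, then $\eta=0$ is also allowed. Put $D=d$ for $p=\infty$, and otherwise*

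$$D=\min\big\{d,\ \lceil K(p,\eta)(C/\gamma)^p\log^3(2C/\gamma)\rceil\big\}.$$

*For any $x_1,\dots,x_n\in\frac12X$ there is a family $\mathcal G$ of real functions on $\{1,\dots,n\}\times[0,\frac1{16}]$, with*

$$\log\#\mathcal G\le K\,T(3C/\gamma)\big(\log(2n)+D\log(2C/\gamma)\big),\tag{4}$$

*such that every $f\in\mathcal L_C$ has some $\Gamma\in\mathcal G$ satisfying, for all $i$ and $r$,*

$$S_rf(x_i)-4\gamma\le\Gamma(i,r)\le S_{(1+\eta)r}f(x_i)+4\gamma.\tag{5}$$

*Proof.* **Step 1: few ridge functions.** Approximate $f$ within $\gamma/2$ by a finite sum as in Definition 2.1. By changing signs and adding a zero profile, we may assume $a_i\ge0$ and $\sum_ia_i=C$. If $D=d$, call this sum $\tilde f$.

If $D<d$, draw $M=\lceil(8C/\gamma)^p\rceil$ terms independently with probabilities $a_i/C$, and give each the coefficient $C/M$. By symmetrization and the contraction principle [18, Theorem 4.12], the expected uniform error on $X$ is at most

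$$\frac{4C}M\,\mathbb E\Big\|\sum_{i=1}^M\varepsilon_iw_i\Big\|_q\le4CM^{-1/p}\le\gamma/2.$$

Here we used $\mathbb E_\varepsilon\|\sum_i\varepsilon_iw_i\|_q^q\le\sum_j(\sum_iw_{ij}^2)^{q/2}\le M$. Fix such a sampled sum $\tilde f$. In both cases, $\tilde f=c_0+\sum_ia_i\phi_i(\langle w_i,\cdot\rangle)$ is within $\gamma$ of $f$ on $X$.

**Step 2: a perturbation ball that does not depend on $f$.** If $D<d$, apply Proposition 4.1 to the span of the $w_i$. If $D=d$, let $\iota$ be the identity. The compact convex sets

$$Z=\{(\langle w_i,z\rangle)_i:\|z\|_p\le1\},\qquad Z'=\{(\langle\iota w_i,u\rangle)_i:u\in\mathbb R^D,\ \|u\|_p\le1\}$$

have support functions $\lambda\mapsto\|\sum_i\lambda_iw_i\|_q$ and $\lambda\mapsto\|\iota\sum_i\lambda_iw_i\|_q$. Hence $Z\subset Z'\subset(1+\eta)Z$. The function

$$g(x,u)=c_0+\sum_ia_i\phi_i\big(\langle w_i,x\rangle+\langle\iota w_i,u\rangle\big)$$

belongs to $\mathcal L_{3C}$ in dimension $d+D$. For $x\in\frac12X$ and $r\le1/16$, it satisfies

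$$S_rf(x)-\gamma\le\max_{\|u\|_p\le r}g(x,u)\le S_{(1+\eta)r}f(x)+\gamma.\tag{6}$$

**Step 3: counting.** The ball of radius $1/16$ in $\ell_p^D$ has a $\gamma/(3C)$-net $Y_0$ with at most $(1+C/\gamma)^D$ points. Apply Corollary 2.6 to $\mathcal L_{3C}$ on $\{x_1,\dots,x_n\}\times Y_0$. Some function $g'$ in the resulting family is within $\gamma$ of $g$ there. Since both are $3C$-Lipschitz, $|g-g'|\le3\gamma$ at every $(x_i,u)$ with $\|u\|_p\le1/16$. Take $\Gamma(i,r)=\max_{\|u\|_p\le r}g'(x_i,u)$. $\square$

We can now state the main theorem. The worst-case robust risk of ERM is

$$\mathcal E_n=\sup_{\mathcal D}\ \mathbb E_{S\sim\mathcal D^n}\ \sup\big\{\mathcal R_\rho(b):b\in\mathcal F_C\text{ has margin }\mu\text{ on }S\big\},$$

where $\mathcal D$ ranges over the distributions satisfying the $\mu$-margin condition.

**Theorem 4.3.** *Fix $2\le p\le\infty$ and $0<\rho<\mu\le1/16$. Let $\mathcal F_C$ be $\mathcal B_C$ or $\mathcal N_C$, and put $V=C^2\min\{d,C^p\}$.*

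*i) For all $C\ge2$ and all $d,n$,*

$$\mathcal E_n\lesssim\min\{1,V/n\}.$$

*ii) There are constants $C_0,c,K$ such that, for $C_0\le C\le e^{cd}$ and all $n$,*

$$\mathcal E_n\ge\frac18\min\Big\{1,\frac{cV}{n\log^KV}\Big\}.$$

*The minimizers that witness ii) have ordinary risk zero.*

*Proof.* i) Apply Proposition 4.2 to $2n$ examples $(x_i,t_i,y_i)$, with

$$\gamma=\frac{\mu-\rho}{16},\qquad\eta=\min\Big\{1,\frac{\mu-\rho}{2\rho}\Big\}.$$

Then $\log\#\mathcal G\lesssim V$. For $\Gamma\in\mathcal G$ put

$$\Gamma^*(i)=4\gamma+\sup\{\Gamma(i,r)+\tau:r\ge0,\ \|(r,\tau)\|_p\le\rho\}.$$

If $\Gamma$ is associated with $f$, then (5) and the inequality $(1+\eta)\rho+8\gamma\le\mu$ give

$$f^{[\rho]}(x_i)\le\Gamma^*(i)\le f^{[(1+\eta)\rho]}(x_i)+8\gamma\le f^{[\mu]}(x_i).\tag{7}$$

For $b\in\mathcal F_C$, let $\Gamma_{+1}$ and $\Gamma_{-1}$ be associated with $b$ and $-b$. Consider the index set $\{i:y_it_i\le\Gamma^*_{y_i}(i)\}$. By (7), it contains every index where $b$ lacks margin $\rho$, and no index where $b$ has margin $\mu$. There are at most $(\#\mathcal G)^2$ such sets.

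We finish with the usual double-sample argument. Let $\epsilon n\ge8$. If $\mathcal R_\rho(b)>\epsilon$, then with probability at least $1/2$ the function $b$ lacks margin $\rho$ at $\epsilon n/2$ or more of $n$ fresh examples. Swap the examples of the two samples pairwise at random. A fixed set of at least $\epsilon n/2$ examples then lands entirely in the second sample with probability at most $2^{-\epsilon n/2}$. Hence

$$\mathbb P\big(\exists b\in\mathcal F_C:\ b\text{ has margin }\mu\text{ on }S,\ \mathcal R_\rho(b)>\epsilon\big)\le2e^{2B}\,2^{-\epsilon n/2},$$

where $B\lesssim V$ is the bound (4) for $2n$ points. Integrating in $\epsilon$ proves i).

ii) Take $N=\lfloor cC^2/\log^6C\rfloor$, and let $k$ be the largest power of two with

$$\bar k\le c\min\{d,(C/\log C)^p\}.$$

Choose $c$ small and then $C_0$ large. The hypotheses of Theorem 3.3 hold, and both $A$ and $KA\log(2A)$ are at most $C$. After adjusting the constants, $\#P=Nk\ge cV/\log^KV$. For every $Q\subset P$ there is therefore $b_Q\in\mathcal F_C$ satisfying (1) with $\pm1/2$ in place of $\pm1$.

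Let $\mathcal D$ be supported on the examples $(x,0,+1)$ with $x\in P$. Give mass $w=\min\{1/\#P,1/(2n)\}$ to all of them but one, which receives the rest. The constant boundary $-1$ shows that the $\mu$-margin condition holds.

Given a sample, let $Q$ be the set of points of $P$ that do not occur in it. At the sample points, $b_Q^{[\mu]}\le-1/2+\mu<0$, so $b_Q$ has margin $\mu$ on the sample. On $Q$ we have $b_Q^{[\rho]}\ge1/2$, so it lacks margin $\rho$ there. On all of $P$ we have $b_Q<0$, so its ordinary risk is zero. Finally, the expected mass of $Q$ is at least

$$(\#P-1)\,w\,(1-w)^n\ge\tfrac18\min\{1,\#P/n\}.\qquad\square$$

**Remark:** Using Corollary 2.6 directly in place of Proposition 4.2, the proof of i) bounds the expected *ordinary* risk of the worst minimizer by $\lesssim C^2/n$. The extra factor $\min\{d,C^p\}$ is thus due to the margin.

The quantity $V$ also governs a problem in which no choice of algorithm helps. Given $b\in\mathcal F_C$, call $(x,t)$ *near* if $t\le b^{[\rho]}(x)$ and *far* if $t>b^{[\mu]}(x)$.

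**Corollary 4.4.** *In the setting of Theorem 4.3, let $C_0\le C\le e^{cd}$. Suppose that almost every data point is near or far for an unknown $b\in\mathcal F_C$, and is labelled accordingly. The minimax probability of mislabelling a new point, over all learning rules using $n$ examples, is $\min\{1,V/n\}$ up to logarithmic factors.*

*Proof.* The functions $b_Q$ realize every labelling of $P\times\{0\}$. Use the masses above and a uniformly random $Q$. Every rule then errs with probability $1/2$ at each unseen point, which gives the lower bound.

For the upper bound, choose any $b$ consistent with the sample, and predict by comparing $t$ with $b^{[r]}(x)$, where $r=(\rho+\mu)/2$. Apply (7) with the radii $(\rho,r)$ at the examples labelled near, and with $(r,\mu)$ at those labelled far. This again gives an index set that contains every error of the predictor and no training example. The logarithm of the number of such sets is $\lesssim V$, and the same double-sample argument applies. $\square$

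We turn to Rademacher complexity, and include deep networks.

**Definition 4.5.** The *adversarial Rademacher complexity* of a class $\mathcal F$ at radius $\rho$ is

$$\mathfrak R_n(\mathcal F)=\sup_{x_1,\dots,x_n\in\frac12X}\ \mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\varepsilon_i\,S_\rho f(x_i).$$

For $p\in\{2,\infty\}$ and $L\ge2$, let $\mathcal W_L$ be the class of real-valued networks

$$x\mapsto W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1(x,1))\big)$$

of arbitrary widths with $\prod_j\|W_j\|\le1$. The matrix norm is the Frobenius norm if $p=2$, and the largest $\ell_1$ norm of a row if $p=\infty$.

These are the classes of [15], with a bias in the first layer. At fixed depth, their ordinary Rademacher complexity is $\lesssim n^{-1/2}$.

**Theorem 4.6.** *Fix $0<\rho\le1/16$, $p\in\{2,\infty\}$ and $L\ge2$. Let $\mathcal F$ be $\mathcal B_1$, $\mathcal N_1$ or $\mathcal W_L$, and take $C=1$ in the notation $\lesssim$. There are constants $n_0,c$ such that, for $n_0\le n\le e^{cd}$,*

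$$\min\Big\{\sqrt{d/n},\,n^{-1/(p+2)}\Big\}\lesssim\mathfrak R_n(\mathcal F)\lesssim\min\Big\{\sqrt{d/n},\,n^{-1/(p+2)}\Big\}.$$

*The upper bound holds for all $n$. For $\mathcal B_1$ and $\mathcal N_1$, the lower bound also holds for $2<p<\infty$. If $p=\infty$ and $n\le cd/\log^a(2d)$, then $\mathfrak R_n(\mathcal F)\ge c$.*

*Proof.* **Step 1: lower bounds.** Let $k$ be the largest power of two with $\bar k\le c\min\{d,n^{p/(p+2)}\}$, and let $N=\lceil n/k\rceil$. Theorem 3.3 applies, with

$$A\lesssim\max\{\sqrt{n/d},\,n^{1/(p+2)}\}.$$

Choose $n$ distinct points $x_i\in P$ and put $Q=\{x_i:\varepsilon_i=1\}$. By (1), $\varepsilon_iS_\rho f_Q(x_i)\ge1$ for all $i$. Rescaling gives

$$\mathfrak R_n(\mathcal N_1)\ge\frac1A,\qquad\mathfrak R_n(\mathcal B_1)\ge\frac1{2KA\log(2A)}.$$

For the last assertion of the theorem, take instead $N=2$ and a power of two $k\in(n,2n]$. Then $A\le K/\rho$.

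If $f\in\mathcal N_1$, then $(1+f)/2$ lies in $\mathcal N_1$ and is nonnegative on $X$. Rescaling each neuron places it in $\mathcal W_2$: balance the inner and outer norms if $p=2$, and normalize the inner weights if $p=\infty$. Appending layers with one neuron of weight $1$ places it in $\mathcal W_L$. Hence $\mathfrak R_n(\mathcal W_L)\ge\frac12\mathfrak R_n(\mathcal N_1)$.

**Step 2: covering numbers.** Let $H(\gamma)$ be the logarithm of the $\gamma$-covering number of $\{S_\rho f:f\in\mathcal F\}$ in the maximum norm on $n$ given points. We claim that

$$H(\gamma)\lesssim d\gamma^{-2},\qquad\text{and also}\quad H(\gamma)\lesssim\gamma^{-4}\ \text{ if }p=2,\tag{8}$$

for $1/n\le\gamma\le2$. For $\mathcal B_1$ and $\mathcal N_1$, this is Proposition 4.2 with $\eta=0$.

For $\mathcal W_L$, let $\mathcal T_1$ be the class of affine functions $\langle w,x\rangle+\beta$ with $\|w\|_q\le1$ and $|\beta|\le1$. Let $\mathcal T_{j+1}$ be the absolutely convex hull of $\sigma\circ\mathcal T_j$. Then $\mathcal W_L\subset\mathcal T_L$ by induction: normalize the rows of $W_{L-1}$, and use the Cauchy–Schwarz inequality when $p=2$. The members of $\mathcal T_L$ are $1$-Lipschitz and bounded by $2$. Applying Lemma A.1 a total of $L-1$ times gives

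$$R_T(\mathcal T_L)\le K\sqrt{\kappa T}\log^K(2T).$$

For $f\in\mathcal W_L$ put $g(x,u)=f(x+Uu)$, with $U$ chosen in one of two ways. The first choice is the identity, with $D=d$. For the second, let $p=2$ and $D=\lceil\gamma^{-2}\rceil<d$. Rescale the layers so that each has Frobenius norm at most $1$, and let the columns of $U$ be the top $D$ right singular vectors of the linear part of $W_1$. The remaining singular values are at most $D^{-1/2}$, so

$$|f(x+z)-f(x+UU^{\mathsf T}z)|\le\gamma\|z\|_2.$$

With either choice, $g$ belongs to $2\mathcal T_L$ in dimension $d+D$ and satisfies (6) with $\eta=0$. Step 3 of the proof of Proposition 4.2, applied to $2\mathcal T_L$, now gives (8).

**Step 3: chaining.** Dudley's entropy integral gives

$$\mathfrak R_n(\mathcal F)\le K\Big(\epsilon+n^{-1/2}\sup_{x_1,\dots,x_n}\int_\epsilon^2\sqrt{H(\gamma)}\,d\gamma\Big).$$

The first bound in (8), with $\epsilon=1/n$, yields $\sqrt{d/n}$. The second, with $\epsilon=n^{-1/4}$, yields $n^{-1/4}$. For $p=\infty$, the remaining bound $\mathfrak R_n(\mathcal F)\le2$ is trivial. $\square$

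## A Proof of Proposition 2.4

Let $\mathcal H$ be a class of functions from $X$ to $[-1,1]$.

A tree $(x_j)$ is *$\delta$-shattered* if there is a real-valued tree $(s_j)$ such that, for every sign sequence, some $h\in\mathcal H$ satisfies $\varepsilon_j(h(x_j)-s_j)\ge\delta/2$ for all $j$.

A *$\delta$-cover* on a tree is a set of real-valued trees such that, for every $h\in\mathcal H$ and every sign sequence, one of them is within $\delta$ of $h(x_j)$ for all $j$. Let $N(\delta)$ be the least size of such a cover, maximized over trees of depth $T$.

We use two results from [25]. If no tree of depth greater than $t$ is $\delta$-shattered, then $N(\delta)\le(2eT/\delta)^t$. Moreover, for $0<\epsilon\le1$,

$$R_T(\mathcal H)\le4\epsilon T+12\sqrt T\int_\epsilon^1\sqrt{\log N(\delta)}\,d\delta.\tag{9}$$

**Lemma A.1.** *Let $\mathcal H$ be a class of functions bounded by $2$. Suppose that $R_T(\mathcal H)\le B\sqrt T\log^l(2T)$ for all $T$, where $B\ge1$ and $l\ge0$. Let $\mathcal H'$ be the absolutely convex hull of the functions $\phi\circ h$, with $\phi$ a profile and $h\in\mathcal H$. Then*

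$$R_T(\mathcal H')\le K(l)\,B\sqrt T\log^{l+3/2}(2T).$$

*Proof.* By rescaling, assume that $\mathcal H$ is bounded by $1$. A $\delta$-shattered tree of depth $t\le T$ gives $t\delta/2\le R_t(\mathcal H)$, so

$$t\le t_\delta:=4B^2\delta^{-2}\log^{2l}(2T).$$

Hence $\log N(\delta)\le t_\delta\log(2eT/\delta)$. When $t_\delta\ge T$, this follows simply by discretizing all $T$ values.

The profiles on $[-1,1]$ have a uniform $\delta$-net of size $e^{K/\delta}$. Composing the two covers gives a $2\delta$-cover of the functions $\phi\circ h$. Now apply (9) with $\epsilon=1/T$. These functions form a symmetric class, so passing to their absolutely convex hull does not change $R_T$. $\square$

For $2\le p<\infty$ we have the standard smoothness inequality

$$\|u+v\|_p^2+\|u-v\|_p^2\le2\|u\|_p^2+2(p-1)\|v\|_p^2.$$

It gives $\mathbb E\|\sum_{j\le T}\varepsilon_jx_j\|_p\le\sqrt{(p-1)T}$ for every $X$-valued tree. In dimension at most $2d$, the $\ell_\infty$ norm is within a factor $e$ of the $\ell_{2+\log(2d)}$ norm. Thus, for every $p$, the linear forms with $\|w\|_q\le1$ have sequential complexity at most $e\sqrt{\kappa T}$. Constants bounded by $1$ contribute at most $\sqrt T$. This bounds $R_T(\mathcal T_1)$, and one application of Lemma A.1 proves Proposition 2.4. $\square$

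## B Bounding the Weights in Theorem 3.3

All constants in this appendix are absolute.

**The table.** The argument of $\psi$ in $g_1$ is affine. Its linear part has $\ell_q$ norm at most $s^{1/q}/\theta_1+1=4s+1$, and its constant term is at most $s$. The function $\psi$ is a sum of $s+2$ neurons, with outer weights at most $2$ and biases at most $2s$ in absolute value. So $g_1$ has path norm at most $Ks^2\Lambda$.

**The penalties and the verifier.** We have

$$\Delta(t)=1-\sigma(t)-\sigma(-t)+2\sigma(t-1)+2\sigma(-t-1).$$

Hence $\Delta(x_i/\theta)$ has path norm at most $K/\theta$ for $\theta\le1$. The first penalty therefore costs at most $K\Lambda s/\theta_1\le Ks^2\Lambda$.

The outer weights of $g_2$ sum to at most $2^{q_0}$, each of its neurons reads at most $q_0$ coordinates, and $\sum_iI_i'\le K$. So $g_2$ and the second penalty together cost at most

$$K/\min\{\theta_2,\theta_3,\theta_4\}\le K\bar k^{1/p}/\rho.$$

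Since $s\le K\log N$ and $\Lambda=2\sqrt N/\rho$, it follows that $f_Q\in\mathcal N_A$.

**Passing to the Barron class.** By homogeneity, write $f_Q=\sum_ia_i\sigma(\langle w_i,x\rangle+\beta_i)$ with $\|w_i\|_q+|\beta_i|=1$ and $\sum_i|a_i|\le A$. On $X$, all the arguments lie in $[-1,1]$. There, $\sigma$ agrees with a continuous piecewise linear function of period $4$, whose $j$-th Fourier coefficient is $O((1+|j|)^{-2})$.

Truncate this series at $|j|\le KA$. We obtain a real trigonometric sum $\sum_\xi c_\xi e^{i\langle\xi,x\rangle}$ that is within $1/4$ of $f_Q$ on $X$ and satisfies

$$\sum_\xi|c_\xi|\,\|\xi\|_q\le KA\log(2A).$$

Multiplying it by $e^{-\epsilon\|x\|_2^2}$ replaces each point mass of its spectrum by a Gaussian density. For small $\epsilon$, the product is within $1/2$ of $f_Q$ on $X$, and the bound on its first Fourier moment increases by at most $1$. Its value at $0$ is at most $A+1$ in absolute value. It therefore belongs to $\mathcal B_{KA\log(2A)}$. $\square$
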